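# JAGUAR: Efficient Estimation of Sparse High Dimensional Gaussian Graphical Models from Exact Fits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the entries of a sparse precision matrix can be estimated efficiently from regressions that fit the data exactly. Our estimator ignores the coefficients and residuals of the SQRT-Lasso and jackknifes its optimal value. At penalty level $\lambda=0$ it is computed by linear programming and has no tuning parameter. We assume $n$ Gaussian observations in dimension $d$ with $d/n\to\infty$, a bounded condition number, and at most $k$ nonzero entries per row. At $\lambda=0$ the estimator has sup-norm error of order $\sqrt{\log d/n}+k\log d/n$ if $k\log d=o(n)$, and is asymptotically normal and efficient if $k\log d=o(\sqrt n)$. These guarantees match those of the best tuned estimators, although the underlying regressions converge at most logarithmically. For data of unit scale, efficiency holds simultaneously for all $\lambda\in[0,\bar\lambda]$ if $k(\bar\lambda^2+\log d/n)=o\{(n\log d)^{-1/2}\}$, so it holds for every data-driven choice in this range. We also obtain results for graph recovery and matrix norms when $k^2\log d=o(n)$, and show that the regression coefficients of TIGER keep their sup-norm rate down to $\lambda=0$.

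## 1 Introduction

Let $x_1,\dots,x_n$ be independent draws from $N_d(0,\Sigma)$, with $d$ much larger than $n$, and let $\Theta:=\Sigma^{-1}$. The edge set $E$ of the conditional independence graph consists of the pairs $\{i,j\}$ with $\Theta_{ij}\ne0$. We wish to estimate $\Theta$ and $E$, and to attach standard errors to the estimated entries.

The standard procedures use $\ell_1$ regularization (Meinshausen and Bühlmann, 2006; Friedman et al., 2008; Cai et al., 2011), and choosing its level remains an active subject (Eftekhari et al., 2026; Lyu et al., 2026; Nguyen and Basu, 2026). The TIGER of Liu and Wang (2012) and the estimator of Sun and Zhang (2013) use the SQRT-Lasso (Belloni et al., 2011) or its scaled form, whose theoretical penalty level depends only on $n$ and $d$. Ren et al. (2015) use the residuals of the same regressions to obtain minimax entrywise rates and efficient inference.

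The guarantees for these SQRT-Lasso methods require a penalty large enough to keep the regressions from fitting the noise. Practice often favors a smaller one. Liu and Wang (2012) prove their theorems for $\lambda=\pi\sqrt{\log d/(2n)}$, recommend $\lambda=\sqrt{\log d/n}$, and observe in simulations that the choice matters little. Yet when $d\ge n^{2+\varepsilon}$ the recommended level makes every residual zero, so that the estimator is undefined (Section 3.2). This leaves two questions. Can optimal estimation be insensitive to tuning over a wide range? Is a positive penalty needed at all?

We answer both with a procedure named JAGUAR (JAckknifed GaUge for Association and Regression). The optimal value of the SQRT-Lasso is a norm, or gauge, of the response. We show that it is the $\ell_1$ norm of the true coefficients plus a multiple of the Euclidean norm of the true noise, up to a negligible error, even when the fit is exact. A half-sample jackknife removes the first term, and polarization then gives partial covariances.

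Suppose that $d/n\to\infty$, that $\Theta$ has bounded condition number and at most $k$ nonzero entries per row, and that $\|\Theta\|_2=1$. If $\bar\lambda\ge\sqrt{\log d/n}$ and $k\bar\lambda^2\to0$, we prove

$$\sup_{0\le\lambda\le\bar\lambda}\|\widehat\Theta(\lambda)-\Theta\|_{\max}=O_P\Big(\sqrt{\frac{\log d}{n}}+k\bar\lambda^2\Big).\tag{1}$$

Let $\Theta^\circ$ be the oracle estimator that knows the true regression coefficients. If also $k\bar\lambda^2=o\{(n\log d)^{-1/2}\}$, then for each entry

$$\sup_{0\le\lambda\le\bar\lambda}\sqrt n\,\big|\widehat\Theta_{ij}(\lambda)-\Theta^\circ_{ij}\big|\xrightarrow{P}0.\tag{2}$$

To first order, this whole segment of the regularization path is therefore a single efficient estimator. For bounded degree and $d$ polynomial in $n$, the segment extends from $0$ to nearly $n^{-1/4}$. At $\lambda=0$ alone, efficiency requires only $k\log d=o(\sqrt n)$, which is the condition of Ren et al. (2015).

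Section 2 gives background and Section 3 defines the estimator. Section 4 states the results and compares them with earlier work. Section 5 concludes, and the appendix contains the proofs.

## 2 Background

### 2.1 Notations

For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_1$ the largest absolute column sum, $\|\cdot\|_2$ the spectral norm, and $\|\cdot\|_{\mathsf F}$ the Frobenius norm. The data matrix is $\mathbf X\in\mathbb R^{n\times d}$, with $j$th column $\mathbf X_j$ and column submatrices $\mathbf X_J$. The vector of ones is $\mathbf 1$. We take $n$ even.

### 2.2 Gaussian Graphical Model and Pairwise Regression

For a set $J$ of one or two variables, let $\Psi:=(\Theta_{JJ})^{-1}$. Then

$$\mathbf X_J=\mathbf X_{J^c}\mathbf B+\epsilon_J,\qquad \mathbf B=-\Theta_{J^cJ}\Psi,\tag{3}$$

where $\epsilon_J$ is independent of $\mathbf X_{J^c}$ and has independent $N(0,\Psi)$ rows. For $J=\{i,j\}$, the correlation coefficient of $\Psi$ is the partial correlation $\rho_{ij}=-\Theta_{ij}/(\Theta_{ii}\Theta_{jj})^{1/2}$.

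An oracle knowing $\mathbf B$ would use $\Psi^\circ:=\epsilon_J^T\epsilon_J/n$. Following Ren et al. (2015), let $\Theta^\circ_{ij}$ be the $(i,j)$ entry of $(\Psi^\circ)^{-1}$ for $J=\{i,j\}$, where $i=j$ is allowed. For $i\ne j$, let $\rho^\circ_{ij}$ be the correlation coefficient of $\Psi^\circ$.

## 3 Method

For a design $Z$ of full row rank and a response $y$, define

$$V_\tau(y;Z):=\min_b\Big\{\|b\|_1+\frac{\|y-Zb\|_2}{\tau}\Big\}\quad(\tau>0),\qquad V_0(y;Z):=\min_{Zb=y}\|b\|_1.\tag{4}$$

With $\tau=\lambda\sqrt n$, the first problem is the SQRT-Lasso at level $\lambda$. The second is basis pursuit (Chen et al., 1998).

### 3.1 JAGUAR for Graph and Precision Matrix Estimation

Fix $J$ and put $Z=\mathbf X_{J^c}$. Superscripts $(1)$ and $(2)$ denote the first and last $n/2$ rows. With the same $\tau=\lambda\sqrt n$ in all three terms, set

$$N_\lambda(y):=V_\tau(y;Z)-\frac12\sum_{r=1}^2V_\tau(y^{(r)};Z^{(r)}),\qquad \widehat\sigma_\lambda(y):=\frac{N_\lambda(y)}{N_\lambda(\mathbf 1)}.\tag{5}$$

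The reason for this definition is Lemma 13, which shows that $V_\tau(Z\beta+\epsilon;Z)$ is close to $\|\beta\|_1+c\|\epsilon\|_2$, where $c$ does not depend on the response. Halving the sample preserves the first term and divides the second by about $\sqrt2$. The vector $\mathbf 1$ acts as a response whose noise level is known to be one.

For $J=\{j\}$, let $\widehat\Theta_{jj}(\lambda):=\widehat\sigma_\lambda(\mathbf X_j)^{-2}$. For $J=\{i,j\}$, define a symmetric $2\times2$ matrix by

$$\widehat\Psi_{ii}:=\widehat\sigma_\lambda(\mathbf X_i)^2,\qquad \widehat\Psi_{jj}:=\widehat\sigma_\lambda(\mathbf X_j)^2,\qquad \widehat\Psi_{ij}:=\tfrac12\big\{\widehat\sigma_\lambda(\mathbf X_i+\mathbf X_j)^2-\widehat\Psi_{ii}-\widehat\Psi_{jj}\big\},$$

and let $\widehat\Theta_{ij}(\lambda)$ be the off-diagonal entry of $\widehat\Psi^{-1}$. The estimated partial correlation is

$$\widehat\rho_{ij}(\lambda):=\frac{N_\lambda(\mathbf X_i+\mathbf X_j)^2-N_\lambda(\mathbf X_i)^2-N_\lambda(\mathbf X_j)^2}{2N_\lambda(\mathbf X_i)N_\lambda(\mathbf X_j)}.\tag{6}$$

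Undefined ratios and inverses are set to zero.

To obtain a graph, fix any number $\zeta>2$ and let

$$\widehat E(\lambda):=\big\{\{i,j\}:|\widehat\rho_{ij}(\lambda)|>\zeta\sqrt{\log d/n}\big\}.$$

Let $\widetilde\Theta(\lambda)$ agree with $\widehat\Theta(\lambda)$ on $\widehat E(\lambda)$ and on the diagonal, and vanish elsewhere. The critical value $\zeta$ is used only in this last step.

### 3.2 Relationship with TIGER and Basis Pursuit

**Proposition 1.** *For $\tau\ge0$,*

$$V_\tau(y;Z)=\max\{u^Ty:\ \|Z^Tu\|_\infty\le1,\ \tau\|u\|_2\le1\}.\tag{7}$$

*Suppose that $\|Z^Tv\|_\infty\ge\tau_0\|v\|_2$ for all $v$, where $\tau_0>0$. Then $V_\tau=V_0$ for all $\tau\le\tau_0$, and for $\tau<\tau_0$ every minimizer in (4) has zero residual.*

*Proof.* Formula (7) is convex duality. For $\tau\le\tau_0$, its first constraint implies the second. A minimizer at $\tau<\tau_0$ with nonzero residual would give $V_{\tau_0}(y;Z)<V_\tau(y;Z)$, a contradiction. $\square$

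For standardized columns, Lemmas 7 and 8 allow $\tau_0=(1-o(1))\sqrt{2\log(d/n)}$ under the assumptions of Section 4. This exceeds $\sqrt{\log d}$ when $d\ge n^{2+\varepsilon}$, which explains the vanishing residuals mentioned in Section 1.

An exact fit estimates $\beta$ poorly in $\ell_2$. A vertex solution $\widehat\beta$ has at most $n$ nonzero entries, and $h=\widehat\beta-\beta$ satisfies $Zh=\epsilon$. If $\beta$ has at most $2k\le n$ nonzero entries, then

$$\|\epsilon\|_2^2=\epsilon^TZh\le\|Z^T\epsilon\|_\infty\sqrt{2n}\,\|h\|_2.$$

For data of unit scale this gives $\|h\|_2\ge c/\sqrt{\log d}$ with high probability.

### 3.3 Computation

Each pair $\{i,j\}$ needs twelve convex programs: four responses on three sets of rows. At $\lambda=0$ they are linear programs. Different pairs can be handled in parallel, but the full matrix needs $O(d^2)$ programs, where TIGER needs $d$.

## 4 Theoretical Properties

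Let $\mathcal M(\xi,k)$ be the class of positive definite matrices with condition number at most $\xi$ and at most $k$ nonzero entries per row. Here $\xi$ is fixed, and $d$, $k$ and $\Theta$ may depend on $n\to\infty$. We assume:

(A1) $\Theta\in\mathcal M(\xi,k)$;

(A2) $d/n\to\infty$;

(A3) $\bar\lambda$ is deterministic, $\bar\lambda\ge\sqrt{\log d/n}$, and $k\bar\lambda^2\to0$.

The penalty ranges over $\mathcal L:=[0,\bar\lambda\|\Theta\|_2^{-1/2}]$, where the last factor accounts for the units of the data. For results at $\lambda=0$, one takes $\bar\lambda=\sqrt{\log d/n}$. Write

$$a_n:=\sqrt{\frac{\log d}{n}},\qquad b_n:=k\bar\lambda^2,\qquad \delta_n:=\Big(\log\frac dn\Big)^{-1/4}+a_n^{1/2},\qquad \eta_n:=b_n+\sqrt{a_nb_n}+\delta_na_n.$$

All four sequences tend to zero. In the statements below, $C$ depends only on $\xi$ and $\zeta$.

### 4.1 Precision Matrix Estimation

**Theorem 2** (Sup-norm rate). *Under (A1)–(A3), for large $n$ and with probability at least $1-1/d$, the following hold for all $\lambda\in\mathcal L$:*

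$$\|\widehat\Theta(\lambda)-\Theta^\circ\|_{\max}\le C\|\Theta\|_2\,\eta_n,\qquad \max_{i\ne j}|\widehat\rho_{ij}(\lambda)-\rho^\circ_{ij}|\le C\eta_n,$$

$$\|\widehat\Theta(\lambda)-\Theta\|_{\max}\le C\|\Theta\|_2\Big(\sqrt{\frac{\log d}{n}}+k\bar\lambda^2\Big).$$

For $\bar\lambda\asymp a_n$, the rate is $\sqrt{\log d/n}+k\log d/n$. Ren et al. (2015) show that this is minimax over matrices with $k$-sparse rows and bounded spectrum, when $3\le k=O(n/\log d)$ and $d\ge k^{2+\varepsilon}$.

**Theorem 3** (Efficiency). *Assume (A1)–(A3), and fix an entry $(i,j)$, which may depend on $n$.*

*(a) If $k\bar\lambda^2=o(n^{-1/2})$, then every deterministic sequence $\lambda\in\mathcal L$ satisfies*

$$\frac{\sqrt n\,\{\widehat\Theta_{ij}(\lambda)-\Theta_{ij}\}}{(\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2)^{1/2}}\ \Rightarrow\ N(0,1).\tag{8}$$

*In particular, (8) holds at $\lambda=0$ if $k\log d=o(\sqrt n)$.*

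*(b) If $k\bar\lambda^2=o\{(n\log d)^{-1/2}\}$, then*

$$\sup_{\lambda\in\mathcal L}|\widehat\Theta_{ij}(\lambda)-\Theta^\circ_{ij}|=o_P(\|\Theta\|_2n^{-1/2}).$$

*Consequently (8) holds for every data-dependent $\widehat\lambda\in\mathcal L$.*

The variance in (8) is the inverse Fisher information (Ren et al., 2015). By Theorem 2 it can be estimated by substitution. Part (b) covers cross-validation, information criteria and any other selection rule restricted to $\mathcal L$, with no correction for the selection.

### 4.2 Graph Recovery

**Theorem 4** (Graph recovery and matrix norms). *Assume (A1)–(A3) and $b_n=o(a_n)$. With probability tending to one, for all $\lambda\in\mathcal L$ we have $\widehat E(\lambda)\subset E$ and*

$$\|\widetilde\Theta(\lambda)-\Theta\|_2\le\|\widetilde\Theta(\lambda)-\Theta\|_1\le Ck\|\Theta\|_2a_n,\qquad \|\widetilde\Theta(\lambda)-\Theta\|_{\mathsf F}\le C\sqrt{d+|E|}\,\|\Theta\|_2a_n.$$

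*Suppose also that $|E|\le d^\alpha$ and $\min_E|\rho_{ij}|\ge(\zeta+\sqrt{2\alpha}+\varepsilon)a_n$, for fixed $\alpha\ge0$ and $\varepsilon>0$. Then $\widehat E(\lambda)=E$ for all $\lambda\in\mathcal L$, with probability tending to one.*

For $\bar\lambda\asymp a_n$, the condition $b_n=o(a_n)$ reads $k^2\log d=o(n)$, as in Liu and Wang (2012).

The next result concerns TIGER itself. In the original units, its regression coefficients are

$$\widehat\beta_j(\lambda)\in\operatorname*{argmin}_b\Big\{\frac{\|\mathbf X_j-\mathbf X_{\{j\}^c}b\|_2}{\sqrt n}+\lambda\sum_{l\ne j}\omega_l|b_l|\Big\},\qquad \omega_l:=\frac{\|\mathbf X_l\|_2}{\sqrt n}.$$

At $\lambda=0$ we minimize $\sum_l\omega_l|b_l|$ over exact fits.

**Theorem 5** (The coefficients of TIGER). *Suppose that $\Theta$ has condition number at most $\xi$ and that $d/n\to\infty$. Let $M:=\|\Theta\|_1/\|\Theta\|_2$, and suppose that $\bar\lambda\ge a_n$ and $M\bar\lambda\to0$. For large $n$, with probability at least $1-1/d$, all minimizers satisfy*

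$$\sup_{0\le\lambda\le\bar\lambda}\ \max_{i\ne j}\Big|\widehat\beta_{ji}(\lambda)+\frac{\Theta_{ij}}{\Theta_{jj}}\Big|\le CM\bar\lambda.$$

No sparsity is assumed. Taking $\bar\lambda=a_n$, we see that $d$ linear programs rank every edge above every non-edge once $\min_E|\rho_{ij}|$ exceeds a large multiple of $Ma_n$. Under (A1) we have $M^2\le k$, so $k\log d=o(n)$ is enough for the theorem to apply.

The endpoint $\lambda=0$ has a further use, since an exact fit is unaffected by linear mixing of the observations.

**Corollary 6.** *Assume (A1), (A2) and $k\log d=o(n)$. Suppose that we observe $A\mathbf X$ in place of $\mathbf X$, where $A$ is an unknown deterministic invertible $n\times n$ matrix. For large $n$, with probability at least $1-1/d$ and uniformly in $A$,*

$$\max_{i\ne j}|\widehat\rho_{ij}(0)-\rho_{ij}|\le C\Big(\sqrt{\frac{\log d}{n}}+\frac{k\log d}{n}\Big).$$

### 4.3 Discussion

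The closest work is Ren et al. (2015), from which we take the pairwise regression and the oracle. Their estimator attains the rate of Theorem 2 and the limit (8) at suitable positive penalty levels. It is a function of the residuals and is undefined when they vanish. Our contribution is to remove the lower bound on the penalty and to control all levels at once. To our knowledge, no earlier estimator built from exact fits is known to be efficient in this model.

Debiasing arguments typically need nuisance estimates with error $o(n^{-1/4})$ (Chernozhukov et al., 2018), which fails here by Section 3.2. Miolane and Montanari (2021) and Celentano et al. (2023) describe the Lasso when it overfits, for positive penalties and $d\asymp n$. Chetverikov et al. (2021) obtain nearly optimal rates for the cross-validated Lasso. Other proposals that avoid calibration include Lederer and Müller (2014) and, under sign constraints, Soloff et al. (2020).

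Yu and Bien (2019) estimate a noise variance by an optimal objective value, with an error of order $\lambda\|\beta\|_1$. The jackknife of Quenouille (1949) removes the corresponding term in (5).

For basis pursuit with noise, Wojtaszczyk (2010) proves stability, and Wang et al. (2022) find squared error of order $1/\log(d/n)$ for isotropic designs. Saligrama and Zhao (2011) and Descloux and Sardy (2021) threshold exact fits to select variables. Sup-norm bounds like Theorem 5 are known for the tuned Lasso (Bellec and Zhang, 2022). Shah et al. (2020) use the invariance behind Corollary 6 for a different estimator.

Our tools come from the local theory of normed spaces, which Kur et al. (2024) also apply to interpolation. Lemma 8(i) is a version of a bound of Gluskin (1988), and the symmetrization in Appendix D.3 is due to Schechtman (2006). The two main steps are Lemmas 11 and 12. Each improves an error of order $n^{-1/2}$ to $o(n^{-1/2})$, as efficiency requires.

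## 5 Conclusions

For sparse, well-conditioned Gaussian graphical models with $d/n\to\infty$, efficient estimation needs no positive penalty, and the penalty has no first-order effect over a wide interval.

The results are asymptotic, and we report no experiments. The factor $\delta_n$ decays slowly, so a positive penalty may well be better in finite samples. The proofs depend on Gaussianity, and we do not know whether the extra factor $\sqrt{\log d}$ in Theorem 3(b) is necessary.

## A Appendix: Proofs

### A.1 Preliminaries

Multiplying $\mathbf X$ and $\lambda$ by the same constant rescales $\widehat\Theta$ and $\Theta$ equally. We therefore assume $\|\Theta\|_2=1$, so that $I\preceq\Sigma\preceq\xi I$. Throughout, $n$ is large.

A bound holds *with high probability* (w.h.p.) if, for every fixed $A_0$, it holds with probability at least $1-d^{-A_0}$, with constants depending only on $\xi$ and $A_0$. Polynomially many such bounds hold simultaneously w.h.p. Since $\log d=o(n)$, an event of probability $1-e^{-cn}$ holds w.h.p.

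We use Gaussian concentration for Lipschitz functions, Dudley's entropy bound, and three further results. In these, $w,w',g_1,g_2$ and the matrix $G\in\mathbb R^{m\times p}$ have independent standard normal entries.

**(G1)** (Pisier, 1986.) For Lipschitz $f:\mathbb R^m\to\mathbb R^N$ and convex $\Phi$,

$$\mathbb E\,\Phi\{f(w)-\mathbb Ef(w)\}\le\mathbb E\,\Phi\{\tfrac\pi2Df(w)w'\}.$$

**(G2)** (Gordon, 1988.) For a closed subset $\mathcal H$ of the unit sphere, with probability at least $1-e^{-t^2/2}$,

$$\inf_{x\in\mathcal H}\|Gx\|_2\ge\sqrt m-1-\mathbb E\sup_{x\in\mathcal H}g_2^Tx-t.$$

**(G3)** (Thrampoulidis et al., 2015.) Let $x$ and $v$ range over compact sets, let $f$ be continuous, and put

$$\psi=\min_x\max_v\{v^TGx+f(x,v)\},\qquad \phi=\min_x\max_v\{\|x\|_2g_1^Tv+\|v\|_2g_2^Tx+f(x,v)\}.$$

Then $\mathbb P(\psi<t)\le2\mathbb P(\phi\le t)$. If the sets are convex and $f$ is convex-concave, then also $\mathbb P(\psi>t)\le2\mathbb P(\phi\ge t)$.

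In Appendices A–C, $Z$ is an $m\times p$ matrix with $m\in\{n,n/2\}$ and $p\in\{d-1,d-2\}$. Its rows are independent $N(0,\Gamma)$, where $I\preceq\Gamma\preceq\xi I$. Write $\|h\|_\Gamma^2:=h^T\Gamma h$ and $F_\tau:=\tau V_\tau(\cdot\,;Z)$. By (4) and (7), $F_\tau$ is a norm for $\tau>0$, and

$$F_\tau(y)=\max\{v^Ty:\|v\|_2\le1,\ \|Z^Tv\|_\infty\le\tau\},\tag{9}$$

$$F_\tau(y)\le\|y\|_2,\qquad F_\tau(Zb)\le\tau\|b\|_1,\qquad F_\tau\le F_{\tau'}\le\frac{\tau'}\tau F_\tau\quad(\tau\le\tau').\tag{10}$$

Let $q_s(x)$ be the Euclidean distance from $x$ to $[-s,s]^p$. It is $1$-Lipschitz, and

$$x^Th\le s\|h\|_1+q_s(x)\|h\|_2.\tag{11}$$

For $g\sim N(0,\Gamma)$ let $D(s):=\mathbb E\,q_s(g)^2$. Define $s_*$ by $D(s_*)=n$, and put

$$\tau_-:=s_*-1,\qquad \tau_+:=2\tau_-+\bar\lambda\sqrt n,\qquad \mathcal T:=[\tau_-,\tau_+].$$

These numbers are the same for $m=n$ and $m=n/2$.

### A.2 Technical Lemmas

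**Lemma 7.** *We have $s_*^2\asymp\log(d/n)$, $D(\tau_-)\ge ne^{s_*/(2\xi)}$, and $D(s_*+u)\le ne^{-us_*/\xi}$ for $u\ge0$. If $\Gamma$ has constant diagonal, then $s_*^2=(2+o(1))\Gamma_{11}\log(d/n)$.*

*Proof.* Let $\varphi$ be the standard normal density and $T(x):=2\int_0^\infty u^2\varphi(u+x)\,du$. Then $D(s)=\sum_l\Gamma_{ll}T(s/\Gamma_{ll}^{1/2})$. For $x'\ge x\ge0$ we have $T(x')\le T(x)e^{-(x'^2-x^2)/2}$, and hence

$$D(s')\le D(s)e^{-(s'^2-s^2)/(2\xi)}\qquad(s'\ge s\ge0).\tag{12}$$

Also $T(x)\ge2\int_{x+1}^\infty\varphi$. Thus $\log T(x)\sim-x^2/2$, and $cpe^{-s^2}\le D(s)\le\xi pe^{-s^2/(2\xi)}$. These give the claims about $s_*$, and (12) gives the other two. $\square$

In particular, $\tau_-\to\infty$ and $\tau_+\le C\bar\lambda\sqrt n$.

**Lemma 8.** *On an event $\mathcal E$ determined by $Z$, of probability at least $1-e^{-cn}$:*

*(i) $\|Z^Tv\|_\infty\ge\tau_-\|v\|_2$ for all $v$;*

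*(ii) $\sqrt n\,\|h\|_\Gamma\le C(\|Zh\|_2+\tau_-\|h\|_1)$ for all $h$.*

*Proof.* (i) Put $D_-:=D(\tau_-)$. By Lemma 7, $D_-/\{n\log(d/n)\}\to\infty$. For a fixed unit vector $v$ we have $Z^Tv\sim N(0,\Gamma)$, so $q_{\tau_-}(Z^Tv)$ has second moment $D_-$ and variance at most $\xi$. By concentration, it exceeds $\sqrt{D_-}/2$ with probability at least $1-e^{-cD_-}$.

A $\sqrt{n/d}$-net of the sphere has at most $(3\sqrt{d/n})^n=e^{o(D_-)}$ points. Moreover $\|Z\|_2\le3\sqrt{\xi d}$ with probability at least $1-e^{-d/2}$. Hence, with the required probability,

$$q_{\tau_-}(Z^Tv)\ge\tfrac12\sqrt{D_-}-3\sqrt{\xi n}>0$$

for all unit vectors $v$.

(ii) Let $s=s_*+1$, and consider the vectors $h$ with $\|h\|_\Gamma=1$ and $s\|h\|_1\le\sqrt m/4$. By (11) and Lemma 7,

$$\mathbb E\sup_hg^Th\le\sqrt m/4+\sqrt{D(s)}=(1/4+o(1))\sqrt m.$$

By (G2), all such vectors satisfy $\|Zh\|_2\ge\sqrt m/2$ with probability at least $1-e^{-cn}$. Homogeneity gives $\sqrt m\|h\|_\Gamma\le\max(2\|Zh\|_2,4s\|h\|_1)$ for all $h$. $\square$

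**Lemma 9.** *There is a constant $K$ with the following property on $\mathcal E$. Let $\|\epsilon\|_2=\sqrt m$, let $\beta$ be supported on a set $S$ with $|S|\le2k$, and let $\tau\in\mathcal T$. Then every minimizer $\beta+h$ for the response $Z\beta+\epsilon$ has $\|h\|_\Gamma\le K$.*

*Proof.* We have

$$\|\beta+h\|_1\ge\|\beta\|_1+\|h\|_1-2\|h_S\|_1.\tag{13}$$

Comparing the objective at $\beta+h$ and at $\beta$ gives

$$\|Zh\|_2+\tau\|h\|_1\le2\sqrt m+2\tau\sqrt{2k}\,\|h\|_\Gamma.$$

Apply Lemma 8(ii), and use $\tau_+\sqrt k=o(\sqrt n)$ to absorb the last term. $\square$

## B The Value of a Pure Noise Problem

Let $e$ be a unit vector independent of $Z$, and let $U_\tau:=1-F_\tau(e)$. It lies in $[0,1]$ and is nonincreasing in $\tau$. For an independent $w\sim N(0,I_m)$, define

$$\kappa_\tau:=\mathbb E\big[F_\tau(w/\|w\|_2)\mid Z\big].$$

The law of $Z$ and the value of $\kappa_\tau$ are unchanged when $Z$ is multiplied on the left by an orthogonal matrix. Hence the joint law of $(F_\tau(e),\kappa_\tau)_\tau$ does not depend on $e$. In both proofs below we take $e=w/\|w\|_2$. Write $\|\cdot\|_{L_\nu}$ for the $L_\nu$ norm of a random variable.

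**Lemma 10.** *For $1\le\nu\le\log d$ we have $\|U_{\tau_-}\|_{L_\nu}\le C\delta_n^2$. For $j\ge1$ with $2^j\tau_-\in\mathcal T$,*

$$\mathbb E\,U_{2^j\tau_-}\le C\exp(-c2^js_*)+e^{-cn}.$$

*Proof.* On $\mathcal E$, let $h$ be a minimizer for the response $\sqrt m\,e$ at level $\tau\in\mathcal T$. By (11) and Lemma 9,

$$\sqrt m\,F_\tau(e)\ge e^T(\sqrt m\,e-Zh)+\tau\|h\|_1\ge\sqrt m-Kq_\tau(Z^Te).$$

Thus $U_\tau\le Kq_\tau(Z^Te)/\sqrt m$ on $\mathcal E$, where $Z^Te\sim N(0,\Gamma)$. Since $2^j\tau_-\ge s_*+2^j$, Lemma 7 gives the second claim.

By (10), $U_{\tau_-}\le2/\tau_-+U_{s_*+1}$. Gaussian concentration therefore gives

$$\|U_{\tau_-}\|_{L_\nu}\le\frac2{\tau_-}+C\,\frac{\sqrt{D(s_*+1)}+\sqrt\nu}{\sqrt n}+e^{-cn/\nu}\le C\delta_n^2.\qquad\square$$

**Lemma 11.** *(a) W.h.p., $1-\kappa_\tau\le C\delta_n^2$ and $|F_\tau(e)-\kappa_\tau|\le C\delta_na_n$ for all $\tau\in\mathcal T$.*

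*(b) $\mathbb E\sup_{\tau\in\mathcal T}|F_\tau(e)-\kappa_\tau|=o(n^{-1/2})$.*

*Proof.* Let

$$W_\tau(w):=F_\tau(w)-\kappa_\tau\|w\|_2=\|w\|_2\{F_\tau(e)-\kappa_\tau\}.$$

Since $\|w\|_2$ is independent of $(e,Z)$, we have $\mathbb E[W_\tau\mid Z]=0$. Almost everywhere, $\nabla F_\tau(w)$ is the unique maximizer $v_\tau$ in (9). As $\|v_\tau\|_2\le1$ and $v_\tau^Te=F_\tau(e)$,

$$\nabla W_\tau=(v_\tau-e)+(1-\kappa_\tau)e,\qquad \|v_\tau-e\|_2^2\le2U_\tau.\tag{14}$$

(a) We have $1-\kappa_\tau\le\mathbb E[U_{\tau_-}\mid Z]$, and the right side has $L_\nu$ norm at most $C\delta_n^2$ for $\nu=\log d$. Applying (G1) conditionally on $Z$, and then (14) and Lemma 10, gives

$$\sqrt m\,\|F_\tau(e)-\kappa_\tau\|_{L_\nu}\le\|W_\tau\|_{L_\nu}\le C\sqrt\nu\,\delta_n.$$

Markov's inequality proves the first bound for all $\tau$, and the second for each fixed $\tau$. By (10), both $F_\tau(e)$ and $\kappa_\tau$ are $1$-Lipschitz in $\tau\ge1$. A union bound over a grid of spacing $1/d$ completes the proof.

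(b) We first show that the path $\tau\mapsto v_\tau$ is Hölder continuous. Let $P:=\{u:\|Z^Tu\|_\infty\le1\}$. Almost surely, $w^Tu$ has a unique maximizer on $P$. For $\tau<\tau'$, put $u=v_\tau/\tau$ and $u'=v_{\tau'}/\tau'$. They maximize $w^Tx$ over $x\in P$ subject to $\|x\|_2\le1/\tau$ and $\|x\|_2\le1/\tau'$, respectively.

Let $\gamma\ge0$ be the multiplier of the latter constraint, so that $(w-\gamma u')^T(x-u')\le0$ for all $x\in P$. Then

$$\gamma\,u'^T(u-u')\ge w^T(u-u')\ge0.$$

If $\gamma=0$, uniqueness gives $u=u'$. Otherwise $\|u'\|_2=1/\tau'$ and

$$\|u-u'\|_2^2=\|u\|_2^2-\|u'\|_2^2-2u'^T(u-u')\le\tau^{-2}-\tau'^{-2}.$$

In both cases, $\|v_\tau-v_{\tau'}\|_2\le C(1-\tau/\tau')^{1/2}$.

Consider the set $\{v_\tau-e:\tau\in\mathcal T\cap[2^j\tau_-,2^{j+1}\tau_-]\}$. It can be covered by $C/x^2$ balls of radius $x\le2$, and by (14) it lies within $(2U_{2^j\tau_-})^{1/2}$ of the origin. Dudley's bound shows that the conditional mean of $\sup_\tau|(v_\tau-e)^Tw'|$ over this set is at most $CU_{2^j\tau_-}^{1/4}$.

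Apply (G1) conditionally on $Z$, with $\Phi$ the maximum norm, to finitely many values of $\tau$, and pass to the limit by continuity. There are $O(\log n)$ dyadic blocks, so Lemma 10 yields

$$\mathbb E\sup_{\tau\in\mathcal T}|W_\tau|\le C\,\mathbb EU_{\tau_-}+C\sum_j(\mathbb EU_{2^j\tau_-})^{1/4}\longrightarrow0.$$

The left side equals $\mathbb E\|w\|_2\cdot\mathbb E\sup_\tau|F_\tau(e)-\kappa_\tau|$. $\square$

## C Main Lemmas

### C.1 Separating Signal from Noise

**Lemma 12.** *Let $\epsilon$ and $\beta$ be deterministic and as in Lemma 9. Put $\mu:=\sqrt n\,b_n$ and*

$$\Delta_\tau:=\tau\|\beta\|_1+F_\tau(\epsilon)-F_\tau(Z\beta+\epsilon).$$

*Then $\Delta_\tau\ge0$, and for $\tau\in\mathcal T$ and $t\ge1$,*

$$\mathbb P\{\Delta_\tau>C(\mu+\sqrt{\mu t})\}\le4e^{-t^2}+e^{-cn}.\tag{15}$$

*Moreover, w.h.p., $\sup_{\tau\in\mathcal T}\Delta_\tau\le C\sqrt n\,(b_n+\sqrt{a_nb_n})$.*

*Proof.* Nonnegativity follows from (10) and the triangle inequality. All minima below are over $\|h\|_\Gamma\le K$.

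**Step 1: amplification.** For $\theta\ge0$ let

$$\psi(\theta):=\min_h\{\|\epsilon-Zh\|_2+\tau\|h\|_1-\theta\tau\|h_S\|_1\}.$$

On $\mathcal E$, Lemma 9 and (13) give $\psi(0)=F_\tau(\epsilon)$ and $\psi(2)\le F_\tau(Z\beta+\epsilon)-\tau\|\beta\|_1$. Since $\psi$ is concave in $\theta$,

$$\Delta_\tau\le\psi(0)-\psi(2)\le\frac2\theta\{\psi(0)-\psi(\theta)\}\qquad(\theta\ge2).\tag{16}$$

Gaussian comparison determines $\psi$ only up to an error of order one. The factor $2/\theta$ will reduce that error.

**Step 2: comparison.** Write $Z=G\Gamma^{1/2}$ and $\|\epsilon-Zh\|_2=\max_{\|v\|_2\le1}v^T(\epsilon-Zh)$. The auxiliary problem in (G3) is

$$\phi(\theta):=\min_h\big\{\big(\big\|\epsilon+\|h\|_\Gamma\,g_1\big\|_2-g^Th\big)_++\tau\|h\|_1-\theta\tau\|h_S\|_1\big\},$$

where $g\sim N(0,\Gamma)$ is independent of $g_1$. Both $\psi(\theta)$ and $\phi(\theta)$ are $2K$-Lipschitz functions of standard Gaussian variables. We use the first inequality of (G3) at $\theta$, and the second at $0$, where the problem is convex. Together with concentration, they give

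$$\operatorname{med}\psi(0)-\operatorname{med}\psi(\theta)\le\operatorname{med}\phi(0)-\operatorname{med}\phi(\theta)+C.\tag{17}$$

Let $Q(h):=\{m(1+\|h\|_\Gamma^2)\}^{1/2}-g^Th$ and

$$\bar\phi(\theta):=\min_h\max_{0\le\gamma\le1}\{\gamma Q(h)+\tau\|h\|_1-\theta\tau\|h_S\|_1\}.$$

For $0\le x\le K$,

$$\|\epsilon+xg_1\|_2^2-m(1+x^2)=2x\epsilon^Tg_1+x^2(\|g_1\|_2^2-m)=O_P(\sqrt m)$$

uniformly in $x$. Hence $\sup_\theta|\phi(\theta)-\bar\phi(\theta)|\le C$ with probability at least $0.9$.

**Step 3: the auxiliary minimizer has small coordinates.** On the ball $\|h\|_\Gamma\le K$, the function $Q$ is strongly convex with modulus $c\sqrt n$. Let $(h_0,\gamma_0)$ be a saddle point for $\bar\phi(0)$. Taking $h=0$ gives $\bar\phi(0)\le\gamma_0\sqrt m$. Taking $\gamma=1/2$ and using (11) gives

$$\bar\phi(0)\ge\tfrac12\{\sqrt m-Kq_{2\tau}(g)\}.$$

Since $D(2\tau)=o(n)$, we have $\gamma_0\ge1/4$ with probability tending to one. On this event $h_0=H(\tau/\gamma_0,g)$, where

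$$H(s,g):=\operatorname*{argmin}_h\{Q(h)+s\|h\|_1\}.$$

Strong convexity gives

$$\|H(s,g)-H(s',g')\|_2\le Cn^{-1/2}\big(\|g-g'\|_2+\sqrt d\,|s-s'|\big).$$

Also $H(s,-g)=-H(s,g)$. For fixed $s$, each coordinate of $H(s,g)$ is therefore centered and sub-Gaussian with scale $Cn^{-1/2}$. A union bound over the coordinates and over a grid of spacing $d^{-1/2}$ in $[\tau,4\tau]$ shows that $\|h_0\|_\infty\le Ca_n$ with probability tending to one.

**Step 4: conclusion.** On these events, take $\gamma=\gamma_0$ in $\bar\phi(\theta)$ and use strong convexity around $h_0$. This gives

$$\bar\phi(\theta)-\bar\phi(0)\ge\min_{x\ge0}\big\{c\sqrt n\,x^2-\theta\tau\big(2k\|h_0\|_\infty+\sqrt{2k}\,x\big)\big\}\ge-C\theta^2\mu$$

for $\theta\ge2$, because $\tau\le C\bar\lambda\sqrt n$ and $a_n\le\bar\lambda$. Thus $\phi(0)-\phi(\theta)\le C(\theta^2\mu+1)$ with probability at least $1/2$. By concentration, the difference of their medians satisfies a bound of the same form.

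Now (17) and the concentration of $\psi$ give $\psi(0)-\psi(\theta)\le C(\theta^2\mu+t)$ with probability at least $1-4e^{-t^2}$. Taking $\theta=2+\sqrt{t/\mu}$ in (16) proves (15).

On $\mathcal E$, every minimizer in Lemma 9 has $\|h\|_1\le K\sqrt d$. Hence $\Delta_\tau$ is $2K\sqrt d$-Lipschitz in $\tau\in\mathcal T$. The last claim follows from (15) with $t=C\sqrt{\log d}$ and a grid of spacing $d^{-2}$. $\square$

### C.2 Expansion of the Optimal Value

**Lemma 13.** *Let $\beta$ be deterministic with at most $2k$ nonzero entries, and let $\epsilon\ne0$ be any vector independent of $Z$. For $0\le\tau\le\tau_+$, put $\bar\tau:=\max(\tau,\tau_-)$ and define $R_\tau$ by*

$$\bar\tau\,V_\tau(Z\beta+\epsilon;Z)=\bar\tau\|\beta\|_1+(\kappa_{\bar\tau}+R_\tau)\|\epsilon\|_2.\tag{18}$$

*(a) W.h.p., $\sup_\tau|R_\tau|\le C\eta_n$.*

*(b) If $b_n=o(n^{-1/2})$, then $R_\tau=o_P(n^{-1/2})$ for every deterministic sequence $\tau$.*

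*(c) If $b_n=o\{(n\log d)^{-1/2}\}$, then $\sup_\tau|R_\tau|=o_P(n^{-1/2})$.*

*Proof.* Condition on $\epsilon$ and rescale the response so that $\|\epsilon\|_2=\sqrt m$. On $\mathcal E$, Proposition 1 gives $\bar\tau V_\tau=F_{\bar\tau}$. With $e=\epsilon/\sqrt m$,

$$R_\tau=F_{\bar\tau}(e)-\kappa_{\bar\tau}-\Delta_{\bar\tau}/\sqrt m.$$

Part (a) follows from Lemmas 11(a) and 12. For (b), use Lemma 11(b) and (15), noting that $\mu\to0$. For (c), use Lemma 11(b) and the last claim of Lemma 12, noting that $a_nb_n=o(1/n)$. $\square$

## D Proof of the Main Theorems

### D.1 Proof of Theorems 2 and 3

Fix $J$, and let $y$ be one of the data responses $\mathbf X_i$, $\mathbf X_j$, $\mathbf X_i+\mathbf X_j$ used for this $J$. By (3), $y=Z\beta+\epsilon$, where $\beta$ has at most $2k$ nonzero entries and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $Z$, with $1\le\sigma^2\le2\xi$.

Let $\sigma_0,\sigma_1,\sigma_2$ be the root mean squares of $\epsilon,\epsilon^{(1)},\epsilon^{(2)}$. Apply (18) to the full sample and to both halves. The terms $\|\beta\|_1$ cancel, leaving

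$$\frac{\bar\tau N_\lambda(y)}{\sqrt n}=(\kappa^{(0)}+R^{(0)})\sigma_0-\frac1{2\sqrt2}\sum_{r=1}^2(\kappa^{(r)}+R^{(r)})\sigma_r.\tag{19}$$

The same formula holds for the response $\mathbf 1$, with the same $\kappa^{(r)}$, with all $\sigma_r=1$, and with other remainders. Let $R$ be the largest absolute value of the six remainders. By Lemmas 11(a) and 13(a), w.h.p. and for all $\lambda\in\mathcal L$,

$$0\le1-\kappa^{(r)}\le C\delta_n^2,\qquad \bar\tau N_\lambda(\mathbf 1)/\sqrt n=1-2^{-1/2}+o(1).$$

Since $2\sigma_0^2=\sigma_1^2+\sigma_2^2$, the number $\sigma_0$ lies between $\sigma_1$ and $\sigma_2$, and

$$2\sigma_0-\sigma_1-\sigma_2=\frac{(\sigma_1-\sigma_2)^2}{2\sigma_0+\sigma_1+\sigma_2}.$$

Subtracting $\sigma_0$ times the formula for $\mathbf 1$ from (19), we obtain

$$|\widehat\sigma_\lambda(y)-\sigma_0|\le C\big\{\sigma_0R+\delta_n^2|\sigma_1-\sigma_2|+(\sigma_1-\sigma_2)^2/\sigma_0\big\}.\tag{20}$$

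W.h.p., $|\sigma_r-\sigma|\le Ca_n$ for $r=0,1,2$. As $a_n^2\le b_n$, the right side of (20) is then at most $C\eta_n$ for all $\lambda\in\mathcal L$. Polarization of the values $\sigma_0^2$ gives exactly $\Psi^\circ$, so $\|\widehat\Psi-\Psi^\circ\|_2\le C\eta_n$. Also $\|\Psi^\circ-\Psi\|_2\le Ca_n$ w.h.p., and $I\preceq\Psi\preceq\xi I$. Inversion and passage to the correlation coefficient are Lipschitz near such matrices. A union bound over $J$, together with $\eta_n\le C(a_n+b_n)$, proves Theorem 2.

For a fixed $J$ we have $\sigma_1-\sigma_2=O_P(n^{-1/2})$. By (20) and Lemma 13(b) or (c), $\widehat\Psi-\Psi^\circ=o_P(n^{-1/2})$, at a deterministic $\lambda$ or uniformly over $\mathcal L$, respectively. The same then holds for $\widehat\Theta_{ij}-\Theta^\circ_{ij}$. Finally,

$$(\Psi^\circ)^{-1}-\Theta_{JJ}=\Theta_{JJ}-\Theta_{JJ}\Psi^\circ\Theta_{JJ}+O_P(1/n).$$

Here $\Theta_{JJ}\Psi^\circ\Theta_{JJ}$ is the second moment matrix of $n$ independent $N(0,\Theta_{JJ})$ vectors. Its $(i,j)$ entry is an average of terms with variance $\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2$ and bounded fourth moments. Lyapunov's theorem proves Theorem 3. $\square$

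### D.2 Proof of Theorem 4

Since $b_n=o(a_n)$, Theorem 2 gives $\widehat\rho_{ij}(\lambda)-\rho^\circ_{ij}=o(a_n)$ uniformly in $i$, $j$ and $\lambda$, with probability tending to one.

Let $(u_l,v_l)$ be the rows of $\epsilon_J$, scaled to unit variances. A Taylor expansion shows that, w.h.p.,

$$\rho^\circ_{ij}-\rho_{ij}=\frac1n\sum_{l=1}^n\Big\{u_lv_l-\frac{\rho_{ij}}2(u_l^2+v_l^2)\Big\}+O(a_n^2).$$

The summands are centered and subexponential, with variance $(1-\rho_{ij}^2)^2\le1$. For fixed $x>0$, Bernstein's inequality gives

$$\mathbb P(|\rho^\circ_{ij}-\rho_{ij}|>xa_n)\le d^{-x^2/2+o(1)}.$$

Take $2<x<\zeta$ and a union bound over all pairs. With probability tending to one, no non-edge is selected, and every omitted edge has $|\Theta_{ij}|\le|\rho_{ij}|\le2\zeta a_n$. Thus $\widetilde\Theta-\Theta$ is symmetric, is supported within the support of $\Theta$, and has entries bounded by $Ca_n$. The norm bounds follow.

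For exact recovery, take $x=\sqrt{2\alpha}+\varepsilon/2$ and a union bound over $E$. $\square$

### D.3 Proof of Theorem 5

We use the earlier lemmas only for pure noise. They apply with $k=1$, because $M\ge1$ implies $\bar\lambda\to0$.

Fix $J=\{i,j\}$ and $Z=\mathbf X_{J^c}$. With $x_0=-\Theta_{ij}/\Theta_{jj}$, write

$$\mathbf X_i=Z\beta'+\epsilon',\qquad \mathbf X_j=x_0\mathbf X_i+Z\beta+\epsilon.$$

Here $Z,\epsilon,\epsilon'$ are independent, the coordinate variances $\sigma^2,\sigma'^2$ of the two noises lie in $[1,\xi]$, and $\|\beta\|_1+\|\beta'\|_1\le CM$.

Let $\widetilde F_\tau$ be the norm $F_\tau$ for the design with columns $\mathbf X_l/\omega_l$, $l\notin J$. It depends only on $Z$. The coordinate $\widehat\beta_{ji}$ minimizes the convex function

$$L_\tau(x):=\widetilde F_\tau(\mathbf X_j-x\mathbf X_i)+\tau\omega_i|x|,\qquad\tau=\lambda\sqrt n.$$

W.h.p. all $\omega_l$ lie in $[1/2,2\sqrt\xi]$. By Lemma 8(i) and Proposition 1, $L_\tau/\tau$ then equals the exact-fit objective for all $\tau\le\tau_0:=\tau_-/(2\sqrt\xi)$. It suffices to treat $\tau\in[\tau_0,\tau_+]$. In this range, (10) gives $\widetilde F_\tau\ge cF_{\tau_-}$ and $\widetilde F_\tau(Zb)\le C\tau\|b\|_1$.

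Let $h=\pm K'M\bar\lambda$, for a large constant $K'$. Put

$$s:=(1+h^2\sigma'^2/\sigma^2)^{1/2},\qquad w:=(\epsilon+h\epsilon')/s.$$

Then $w$ has the same law as $\epsilon$, $s-1\ge ch^2$, and

$$L_\tau(x_0-h)-L_\tau(x_0)\ge\widetilde F_\tau(Z\beta+sw)-\widetilde F_\tau(Z\beta+\epsilon)-CM\tau|h|.\tag{21}$$

By convexity, Lemma 11(a) and $M\tau=o(\sqrt n)$, w.h.p. and for all $\tau$ in the range,

$$\widetilde F_\tau(Z\beta+sw)-\widetilde F_\tau(Z\beta+w)\ge(s-1)\{\widetilde F_\tau(w)-2\widetilde F_\tau(Z\beta)\}\ge c\sqrt n\,h^2.\tag{22}$$

The vectors $z_\pm:=(w\pm\epsilon)/2$ are independent, and $z_-$ has coordinate variance at most $Ch^2$. Given $Z$ and $z_+$, the difference

$$\widetilde F_\tau(Z\beta+z_++z_-)-\widetilde F_\tau(Z\beta+z_+-z_-)$$

is an odd, $2$-Lipschitz function of $z_-$. Hence, w.h.p.,

$$|\widetilde F_\tau(Z\beta+w)-\widetilde F_\tau(Z\beta+\epsilon)|\le C|h|\sqrt{\log d}.\tag{23}$$

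By (10), both terms are w.h.p. $C\sqrt n$-Lipschitz in $\tau$. A grid of spacing $d^{-2}$ therefore makes (23) uniform in $\tau$. Combining (21)–(23),

$$L_\tau(x_0-h)-L_\tau(x_0)\ge\sqrt n\,|h|\,(c|h|-CM\bar\lambda)>0$$

for both signs of $h$, once $K'$ is large. By convexity, every minimizer lies within $|h|$ of $x_0$. A union bound over $(i,j)$ completes the proof. $\square$

### D.4 Proof of Corollary 6

Take $\bar\lambda=a_n$. Each of the three sets of observed rows has the form $A_r\mathbf X$, where $A_r$ has full row rank. Multiplication by $(A_rA_r^T)^{-1/2}$ leaves $V_0$ unchanged and produces independent $N(0,\Sigma)$ rows. So Lemmas 11(a) and 13(a) apply to each set separately, and (19) holds with $\sigma_r=\sigma+O(a_n)$ w.h.p.

It follows that $\tau_-N_0(y)/\sqrt n=\kappa\sigma+O(a_n+b_n)$, where $\kappa=1-2^{-1/2}+o(1)$ is common to the three responses. This factor cancels in (6). A union bound over pairs finishes the proof. $\square$
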